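# Natural Functional Gradients with Random Noise Scales: Almost-Sure Feasibility and Optimal Repair from a Gaussian Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-based trajectory optimizers improve a smoothed objective but execute its mean trajectory, which can settle inside an obstacle. We show that randomizing the noise scale removes this trap. Rollouts take the form $\mu\cos\theta+\varepsilon\sin\theta$ with a random angle $\theta$, and the initial trajectory is drawn from the same Gaussian law as $\varepsilon$. Under a mild condition on the angle law near zero, the natural functional gradient flow in an infinite-dimensional Hilbert space reaches every feasible set of positive Gaussian measure almost surely if and only if the angle has a nonincreasing density.

We then give a version with one rollout per iteration and no annealing schedule. If the feasible set has measure $p$, it returns an exact sample of the Gaussian conditioned on feasibility after $n/p$ expected rollouts, for any chosen integer $n\ge1$. Its correction to the initial trajectory consists of a Cameron–Martin part, of expected norm at most $(1+o(1))\sqrt{2\log(1/p)}$ as $n\to\infty$, and a residual of order $n^{-1/2}$. For small $p$ and correction budgets at least a fixed factor above $\sqrt{2\log(1/p)}$, a lower bound shows that the number of collision checks is optimal up to constants in the worst case. This holds for every covariance and every continuous quadratic measure of smoothness.

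## I. Introduction

A local trajectory optimizer is meant to deform a given motion, as gently as possible, until it is collision-free. Clutter makes this hard because the feasible set splits into many pieces. An average of two valid motions that pass on opposite sides of an obstacle goes through the obstacle.

Park, Kim, Lee and Choi [1] formulate such an optimizer in function space. Their natural functional gradient is proportional to $\mathbb E[g(\mu+\sigma\varepsilon)\varepsilon]$, where $g$ is an exponentially transformed objective and $\varepsilon$ is a Gaussian process. They prove that it points toward the optimum on a compact ellipsoid when the optimum is unique and the exponent is large. They also bound the number of iterations needed for stationarity of a finite-dimensional projection.

These results leave open the case that motivates the method, a fragmented feasible set with many equally good motions. There the method can fail. For a wall with two small holes, its exact flow converges to the solid part of the wall, whatever the exponent (Section VI).

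This paper keeps the weight-times-noise form and changes how rollouts are drawn. We mix the mean and the noise at a random angle:
$$V(\mu)=\mathbb E\big[g(\mu\cos\theta+\varepsilon\sin\theta)\,\varepsilon\big].$$
We assume that $g$ is Borel with values in $[0,1]$, that its Gaussian mean $p$ is positive, and that the initial trajectory is a Gaussian sample. We do not assume convexity, continuity or a unique optimum, and we do not truncate the covariance. There are three results.

1. **Which noise laws work.** In infinite dimension, and among angle laws with $\mathbb P(\theta\le t)=O(t)$, the exact flow reaches feasibility almost surely in every environment precisely when the angle has a nonincreasing density (Theorem 1).
2. **An exact Monte-Carlo algorithm.** With a uniform discrete angle, the stopping time and output law can be computed exactly, and the total correction obeys an asymptotically sharp bound. The result allows the environment to change at every iteration, provided that it does not react to the algorithm (Theorem 2).
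3. **The cost of a smooth correction.** For $p\le10^{-4}$ and $R$ at least a fixed factor above $\sqrt{2\log(1/p)}$, an expected correction of at most $R$ takes $\Theta\big((1+d_{\rm eff}/R^2)/p\big)$ collision checks in the worst case. Here $d_{\rm eff}$ is the mean squared size of one perturbation (Theorem 3).

**TABLE I. Guarantees of the closest approaches.**

| Approach | Space | Guarantee | Dimension in the cost |
|---|---|---|---|
| Natural functional gradient [1] | Hilbert | Projected stationarity | Truncation level |
| Algorithmic Gaussian transport [16] | $\mathbb R^m$ | Feasible point at distance $O(\sqrt{\log(1/p)})$ from a Gaussian start | $\mathrm{poly}(m/p)$ |
| This paper | Hilbert | Exact feasible sample close to a Gaussian start | $d_{\rm eff}/R^2$, with a matching lower bound |

## II. Related Work

Recent analyses of path-integral updates establish stationarity [2], convergence toward a minimizer under structural assumptions [3], and bounds on sampling error [4]. Lei et al. [4] note that the mean computed by the update need not minimize the cost. A common response to nonconvexity is to shrink the noise on a schedule [5]. The iteration studied here is the same at every step.

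The mechanism behind Theorem 1 has several predecessors. Harmonic potentials avoid spurious minima in configuration space [6], and Rantzer [7] derives almost-global convergence from a divergence condition. For a uniform angle, $V$ is the Gaussian version of the Dacorogna–Moser field [8], and Poisson flow models [9] use related fields for sampling. Ambrosio and Figalli [10] develop a general theory of flows on Gaussian spaces. What we add is the characterization of the noise laws that work for black-box trajectory optimization, together with quantitative bounds.

The rotation of a Gaussian pair comes from the Maurey–Pisier argument [11] and also underlies elliptical slice sampling [12]. Our accepted move is a step of a denoising diffusion implicit model [13], with a posterior sample in place of the denoiser. He et al. [14] obtain such samples by rejection. Those diffusion methods pass through the noise levels in order. Theorem 2 shows that drawing the level independently at each step gives an exact sampler.

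Moving a random point into a large set with membership queries is the computational concentration problem of Etesami et al. [15]. The closest result we know is by Beigi et al. [16], who achieve expected squared Euclidean distance $O(\log(1/p))$ in Gaussian $\mathbb R^m$ in time $\mathrm{poly}(m/p)$. We bound the first moment of the distance. For that criterion we obtain the sharp leading constant, the optimal order of queries, and an extension to function space.

## III. Preliminaries

### A. Trajectories and Gaussian perturbations

Trajectories belong to a separable real Hilbert space $\mathcal H$. Its origin represents a reference motion, such as the interpolation between start and goal. Let $\gamma=\mathcal N(0,\Sigma)$, where $\Sigma$ is self-adjoint, positive, injective and trace class. The Cameron–Martin space $\mathcal H_\Sigma=\mathrm{Range}(\Sigma^{1/2})$ has norm $\|h\|_\Sigma=\|\Sigma^{-1/2}h\|_{\mathcal H}$. Throughout, $\varepsilon\sim\gamma$.

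Let $\Phi$ be the standard normal distribution function and $I=\Phi'\circ\Phi^{-1}$. The function $I$ is concave and satisfies $II''=-1$. The ratio $I(p)/p$ is the mean of a standard normal variable conditioned on its upper tail of mass $p$. It decreases in $p$, and
$$I(p)/p\le\sqrt{2\log(1/p)}.$$

### B. Zeroth-order objective

A *weight* is a Borel function $g:\mathcal H\to[0,1]$ with
$$p:=\int g\,d\gamma>0.$$
Its feasible set is $S=\{g>0\}$. The weight in [1] is $g=e^{Nf}\mathbf 1_S$, after a constant is subtracted so that $f\le0$. A collision checker corresponds to $g=\mathbf 1_S$. Since $\gamma$ has full support, $p>0$ whenever $S$ has an interior point.

### C. Size of a correction

We measure corrections by $|\xi|_A=\|A\xi\|$, where $A$ is a nonzero bounded operator from $\mathcal H$ to a Hilbert space. For example, if $\mathcal H$ is the Sobolev space $H^3$, then $|\xi|_A^2$ can be the integrated squared jerk. We scale $A$ so that $\sup_{\|h\|_\Sigma\le1}|h|_A=1$. Diagonalizing $A\Sigma A^*$ gives
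$$|\xi|_A^2=\sum_i a_i\,x_i(\xi)^2,\qquad 1=a_1\ge a_2\ge\dots>0, \tag{1}$$
where the $x_i$ are continuous linear functionals that are independent standard normals under $\gamma$. Set
$$d_{\rm eff}:=\mathbb E|\varepsilon|_A^2=\sum_i a_i<\infty.$$
In an $m$-dimensional discretization one may take $|\cdot|_A=\|\cdot\|_\Sigma$, which gives $d_{\rm eff}=m$.

## IV. Trajectory Optimization with Random Noise Scales

### A. Surrogate objectives and their natural gradients

For $0\le\theta\le\pi/2$, define
$$F_\theta(\mu)=\mathbb E\,g(\mu\cos\theta+\varepsilon\sin\theta),\qquad v_\theta(\mu)=\mathbb E\big[g(\mu\cos\theta+\varepsilon\sin\theta)\,\varepsilon\big].$$
Thus $F_0=g$ and $F_{\pi/2}=p$. The factor $\cos\theta$ ensures that a rollout has law $\gamma$ whenever $\mu$ does.

**Lemma 1 (Natural gradient at one scale).** *For $0<\theta\le\pi/2$, the vector $v_\theta(\mu)$ lies in $\mathcal H_\Sigma$, and the Cameron–Martin gradient of $F_\theta$ is $\cot\theta\;v_\theta$. For all $\mu\in\mathcal H$ and $h\in\mathcal H_\Sigma$,*
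$$\|v_\theta(\mu)\|_\Sigma\le I(F_\theta(\mu))\le1,\qquad \|v_\theta(\mu+h)-v_\theta(\mu)\|_\Sigma\le\frac2\theta\|h\|_\Sigma .$$

All proofs are in the appendix. The next estimate controls the total length of the updates.

**Lemma 2 (Gradient summed over scales).** *Let $y(\theta)=\int\|v_\theta\|_\Sigma\,d\gamma$, and let $\eta=\pi/(2n)$ for an integer $n\ge1$. Then*
$$\int_0^{\pi/2}y(\theta)\,d\theta\le I(p),\qquad \eta\sum_{j=1}^n y(j\eta)\le\Big(1+\frac{1+\log n}{n}\Big)I(p).$$

### B. Natural functional gradient flow

An *angle law* is a probability measure $q$ on $(0,\pi/2)$ such that $q((0,t])\le Ct$ for some $C$ and all $t>0$. This includes every fixed angle and every bounded density. We study
$$\dot\mu_t=V(\mu_t),\qquad V=\int v_\theta\,q(d\theta). \tag{2}$$
The field $V$ is a fixed positive combination of natural functional gradients.

By Lemma 1, $V$ is bounded. Along $\mathcal H_\Sigma$ it has the concave modulus of continuity
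$$\omega(r)=\int\min\{2,2r/\theta\}\,q(d\theta)=O\big(r\log(1/r)\big)\qquad(r\to0).$$
Osgood's criterion therefore gives a unique global solution in $\mu_0+\mathcal H_\Sigma$ for every $\mu_0$. It is the limit of its Euler approximations, so it is Borel in $(t,\mu_0)$.

### C. Monte-Carlo estimation and update rule

The Monte-Carlo version has one parameter, an integer $n\ge1$. Put $\eta=\pi/(2n)$.

> **Algorithm 1: Random-scale natural functional gradient**
>
> Given $\mu_0$, repeat for $k=1,2,\dots$
> 1. Draw $\varepsilon_k\sim\gamma$ and a uniform $j_k\in\{1,\dots,n\}$, independently.
> 2. Evaluate $w_k=g\big(\mu_{k-1}\cos(j_k\eta)+\varepsilon_k\sin(j_k\eta)\big)$.
> 3. With probability $w_k$, accept and set $\mu_k=\mu_{k-1}\cos\eta+\varepsilon_k\sin\eta$. Otherwise set $\mu_k=\mu_{k-1}$.
> 4. If the step was accepted and $j_k=1$, return $\mu_k$.

The expected increment is $\sin\eta\cdot\frac1n\sum_jv_{j\eta}(\mu_{k-1})$, apart from a shrinkage term of order $\eta^2$. The algorithm is thus a one-sample approximation of (2) with a uniform angle. It does not need to know $p$.

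## V. Convergence and Iteration Complexity

### A. Which angle laws reach feasibility

Call an angle law *complete* if, for every weight $g$ and $\gamma$-almost every $\mu_0$, the flow (2) spends a positive amount of time in $S$.

If an angle law has a nonincreasing density, that density is bounded. It therefore equals $\kappa([\theta,\pi/2])$ almost everywhere, for a finite nonzero measure $\kappa$ on $(0,\pi/2]$.

**Lemma 3 (Change of Gaussian volume).** *For such a law, let $\mathcal D=\int(F_\theta-g)\,\kappa(d\theta)$. If $\mu_0\sim\gamma$, then for every bounded Borel $\phi$ and $t\ge0$,*
$$\mathbb E\Big[\phi(\mu_t)\exp\int_0^t\mathcal D(\mu_s)\,ds\Big]=\int\phi\,d\gamma. \tag{3}$$

Outside $S$, the function $\mathcal D$ is positive almost everywhere. The flow expands Gaussian volume there, so it cannot hold a set of positive measure.

**Theorem 1 (Complete angle laws).**

*(a) Every angle law with a nonincreasing density is complete.*

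*(b) If $\dim\mathcal H=\infty$, no other angle law is complete. For each other law there is a nonempty open set $S$ such that, for $g=\mathbf 1_S$, a set of initial trajectories of positive measure never reaches $S$.*

*(c) Let the angle be uniform on $(0,\pi/2)$, let $\mu_0\sim\gamma$, and let $0\le c<p$. Let $T_c$ be the infimum of the times by which the flow has spent positive time in $\{g>c\}$. Then*
$$\mathbb P(T_c>t)\le e^{-2(p-c)t/\pi},\qquad \mathbb E\int_0^{T_c}\|\dot\mu_t\|_\Sigma\,dt\le\frac{I(p)}{p-c}.$$

For $c=0$, the expected Cameron–Martin length of the deformation is at most $\sqrt{2\log(1/p)}$, however fragmented $S$ is.

**Remark (Near-optimality without uniqueness).** Take $g=e^{Nf}\mathbf 1_S$ and $c=p/2$. Suppose that $\{\xi\in S:f(\xi)\ge f_0\}$ has measure $p_0>0$. Then $p\ge e^{Nf_0}p_0$, so the flow almost surely reaches a feasible trajectory with $f>f_0-N^{-1}\log(2/p_0)$.

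### B. Exact analysis with one rollout per iteration

**Lemma 4 (One-step identity).** *Apply one iteration of Algorithm 1 to $\mu\sim\gamma$, and call the result $\mu'$. For every bounded Borel $\phi$,*
$$\mathbb E[\phi(\mu');\ \text{stop}]=\frac1n\int\phi\,g\,d\gamma,\qquad \mathbb E[\phi(\mu');\ \text{continue}]=\Big(1-\frac pn\Big)\int\phi\,d\gamma .$$

Conditioned on not having stopped, the iterate still has law $\gamma$, whichever weight was used. This is why the weight may change during the run.

**Theorem 2 (Exact output and small correction).** *Let $\mu_0\sim\gamma$. Suppose iteration $k$ uses a weight $g_k$ with mean $p_k\ge p>0$, where the sequence $(g_k)$ is arbitrary but fixed in advance. Let $\tau$ be the stopping time of Algorithm 1.*

*(a) We have $\mathbb P(\tau=k\mid\tau\ge k)=p_k/n$, and hence $\mathbb E\tau\le n/p$. The expected number of accepted moves is exactly $n$.*

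*(b) Given $\tau=k$, the output has law $g_k\gamma/p_k$. In particular, it is feasible for the current environment.*

*(c) There is a decomposition $\mu_\tau-\mu_0=h+r$, not depending on $A$, with*
$$\mathbb E\|h\|_\Sigma\le\Big(1+\frac{1+\log n}{n}\Big)\frac{I(p)}p,\qquad \mathbb E|r|_A\le3\sqrt{\frac{2d_{\rm eff}+4\log(1/p)}{n}}.$$

**Remark (The leading term is sharp).** Let $S=\{x_1\ge\Phi^{-1}(1-p)\}$, with $x_1$ as in (1). Any output $\xi$ with law $\gamma(\cdot\mid S)$ satisfies
$$\mathbb E|\xi-\mu_0|_A\ge\mathbb E[x_1(\xi)-x_1(\mu_0)]=I(p)/p.$$

### C. Optimal number of collision checks

A *repair algorithm* receives $\mu_0\sim\gamma$ and may test any trajectory for membership in an unknown set $S$. It may be adaptive and randomized. For every Borel $S$ with $\gamma(S)\ge p$, it must almost surely return some $\xi\in S$, with $\mathbb E|\xi-\mu_0|_A\le R$. Let $Q(p,R)$ be the infimum, over such algorithms, of the worst-case expected number of tests.

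**Theorem 3 (Complexity of repair).** *There are absolute constants $c,C>0$ such that the following hold for every $\Sigma$ and $A$, every $p\in(0,1)$ and every $R>0$.*

*(a) If $R<\Phi^{-1}(1-p)$, no repair algorithm exists.*

*(b) If $R\ge(1+\delta)\sqrt{2\log(1/p)}$ with $0<\delta\le1$, Algorithm 1 gives*
$$Q(p,R)\le\frac{C}{\delta^2p}\Big(1+\frac{d_{\rm eff}}{R^2}\Big).$$

*(c) If $p\le10^{-4}$, then*
$$Q(p,R)\ge\frac cp\Big(1+\frac{d_{\rm eff}}{R^2}\Big).$$

The thresholds in (a) and (b) agree to leading order, because $\Phi^{-1}(1-p)\sim\sqrt{2\log(1/p)}$ as $p\to0$.

**Remark (Comparison with rejection sampling).** For $n=1$, Algorithm 1 is rejection sampling. It discards the initial trajectory, and its mean squared correction is at least $d_{\rm eff}$. Larger $n$ trades more checks for a smaller correction. In the range of Theorem 3, no method makes this trade at a better rate, up to constants.

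## VI. A Narrow-Passage Example

Suppose $\dim\mathcal H\ge2$. Let $x=(x_1,x_2)$ be two continuous linear functionals that are independent standard normals under $\gamma$, such as two normalized joint positions at one time. Fix $\sigma>0$ and $0<\rho\le\sigma/4$. Let $S$ require $x$ to lie in one of the discs of radius $\rho$ centered at $(\pm\sigma/2,0)$. Take $f=0$ on $S$, so that $g=\mathbf 1_S$ for every exponent $N$.

**Proposition 1 (Failure at a fixed scale).** *In this environment, the exact flow $\dot\mu=\sigma^{-1}\mathbb E[g(\mu+\sigma\varepsilon)\varepsilon]$ of [1] satisfies $x(\mu_t)\to0$ from every start. For $\mu_0\sim\gamma$, the probability that it ever enters $S$ tends to zero as $\rho\to0$.*

By Theorem 1, the flow with a uniform angle enters $S$ with probability one for every $\rho$. The example is consistent with the ascent theorem of [1], because the optimum is not unique.

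## VII. Discussion and Limitations

The factor $1/p$ can be exponentially large in a narrow passage. Theorem 3 shows that it cannot be avoided for arbitrary black-box feasible sets. However, the hard sets in that proof are not built from physical obstacles, and methods that exploit geometry or penetration depth may do better.

The quantitative bounds are for a start drawn from $\gamma$, and they control the expected size of the correction. In a fixed environment the output itself has law $g\gamma/p$, so its regularity is inherited from the kernel. The gain over rejection sampling is substantial when $d_{\rm eff}\gg\log(1/p)$.

Theorem 1 concerns reaching feasibility, which matches the early stopping used in the cabinet experiments of [1]. It does not assert that an unstopped flow stays feasible. We report no experiments.

## VIII. Conclusion

From a Gaussian start, an angle law with a nonincreasing density makes the natural functional gradient flow reach every feasible set of positive measure. With a uniform discrete angle, the one-rollout iteration is an exact sampler. For small $p$ and budgets a fixed factor above $\sqrt{2\log(1/p)}$, it repairs trajectories with the optimal order of collision checks.

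## References

[1] K. Park, C. Kim, K. Lee, S. Choi, "Natural functional gradients for smooth trajectory optimization," arXiv:2605.28202, 2026.

[2] M. Fazlyab, S. Sharifi, J. Wang, "Model predictive path integral control as preconditioned gradient descent," arXiv:2603.24489, 2026.

[3] C. Fiedler, G. Borghi, "Semi-global convergence and finite-sample error bounds for model predictive path integral control," arXiv:2611.26406, 2026.

[4] C. Lei, D. Nesic, Y. Pu, "Finite sample guarantees of MPPI: suboptimality, sample complexity and closed-loop guarantees," arXiv:2611.22142, 2026.

[5] Z. Wei, F. Dümbgen, "Global sampling-based trajectory optimization for contact-rich manipulation via KernelSOS," arXiv:2604.27175, 2026.

[6] C. Connolly, J. Burns, R. Weiss, "Path planning using Laplace's equation," *ICRA*, 1990.

[7] A. Rantzer, "A dual to Lyapunov's stability theorem," *Systems & Control Letters*, 2001.

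[8] B. Dacorogna, J. Moser, "On a partial differential equation involving the Jacobian determinant," *Ann. Inst. H. Poincaré C*, 1990.

[9] Y. Xu, Z. Liu, M. Tegmark, T. Jaakkola, "Poisson flow generative models," *NeurIPS*, 2022.

[10] L. Ambrosio, A. Figalli, "On flows associated to Sobolev vector fields in Wiener spaces: an approach à la DiPerna–Lions," *J. Funct. Anal.*, 2009.

[11] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," *Lecture Notes in Math.* 1206, 1986.

[12] I. Murray, R. Adams, D. MacKay, "Elliptical slice sampling," *AISTATS*, 2010.

[13] J. Song, C. Meng, S. Ermon, "Denoising diffusion implicit models," *ICLR*, 2021.

[14] Y. He, K. Rojas, M. Tao, "Zeroth-order sampling methods for non-log-concave distributions: alleviating metastability by denoising diffusion," *NeurIPS*, 2024.

[15] O. Etesami, S. Mahloujifar, M. Mahmoody, "Computational concentration of measure: optimal bounds, reductions, and more," *SODA*, 2020.

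[16] S. Beigi, O. Etesami, M. Mahmoody, A. Najafi, "New algorithmic directions in optimal transport and applications for product spaces," 2025.

[17] V. Bogachev, *Gaussian Measures*, AMS, 1998.

[18] D. Bakry, M. Ledoux, "Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator," *Invent. Math.*, 1996.

[19] F. Otto, C. Villani, "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality," *J. Funct. Anal.*, 2000.

## Supplementary Appendix

## A. Proof

We use two facts from [17, Chapter 2].

- **Cameron–Martin theorem.** For $h\in\mathcal H_\Sigma$, the law of $\varepsilon+h$ has density $\exp(\hat h-\|h\|_\Sigma^2/2)$ with respect to $\gamma$. Here $\hat h$ is the associated measurable linear functional, which has law $\mathcal N(0,\|h\|_\Sigma^2)$.
- **Zero–one law.** A Borel set invariant under all shifts by $\mathcal H_\Sigma$ has measure zero or one.

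### Proof of Lemma 1

Let $w$ be a bounded random variable. Expanding $\varepsilon$ in the eigenbasis of $\Sigma$ and applying Bessel's inequality gives
$$\|\mathbb E[w\varepsilon]\|_\Sigma^2\le\mathbb Ew^2,\qquad \langle\mathbb E[w\varepsilon],k\rangle_\Sigma=\mathbb E[w\hat k]\quad(k\in\mathcal H_\Sigma). \tag{A.1}$$

Take $w=g(\mu\cos\theta+\varepsilon\sin\theta)$. If $\mathbb Ew\in\{0,1\}$, then $v_\theta(\mu)=0$. Otherwise let $\|k\|_\Sigma=1$ and $a=\Phi^{-1}(1-\mathbb Ew)$. Taking expectations in $w(\hat k-a)\le(\hat k-a)_+$ gives $\mathbb E[w\hat k]\le I(\mathbb Ew)$. This proves the norm bound.

Replacing $\mu$ by $\mu+th$ shifts $\varepsilon$ by $th\cot\theta$ inside $g$. Differentiating the Cameron–Martin density, as in [1], gives
$$D_hF_\theta=\cot\theta\;\mathbb E[w\hat h],\qquad D_h\langle v_\theta,k\rangle_\Sigma=\cot\theta\;\mathbb E\big[w(\hat h\hat k-\langle h,k\rangle_\Sigma)\big].$$
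The first identity identifies the gradient. The second expression is at most $2\theta^{-1}\|h\|_\Sigma\|k\|_\Sigma$ in absolute value, which gives the Lipschitz bound. ∎

**Smooth approximation.** Every weight is an $L^2(\gamma)$ limit of *regular* weights. These are smooth functions of finitely many whitened eigencoordinates $x\in\mathbb R^m$, with bounded derivatives and values in a compact subinterval of $(0,1)$. By Jensen's inequality and (A.1), the linear maps $g\mapsto F_\theta$ and $g\mapsto v_\theta$ are contractions from $L^2(\gamma)$ to $L^2(\gamma)$ and $L^2(\gamma;\mathcal H_\Sigma)$, respectively.

For any smooth $g$ on $\mathbb R^m$ with bounded derivatives, $v_\theta$ moves only these $m$ coordinates. Write $X=x\cos\theta+Z\sin\theta$, with $Z$ standard normal. Gaussian integration by parts gives
$$v_\theta(x)=\sin\theta\;\mathbb E\nabla g(X),\qquad \operatorname{div}v_\theta-x\cdot v_\theta=\partial_\theta F_\theta. \tag{A.2}$$
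Indeed, both sides of the second identity equal $\sin\theta\cos\theta\,\mathbb E\Delta g(X)-\sin\theta\;x\cdot\mathbb E\nabla g(X)$.

### Proof of Lemma 2

The argument combines semigroup calculations from [18] and [19]. By approximation, we may assume $g$ is regular. Let $P_s$ be the Ornstein–Uhlenbeck semigroup and put $e^{-s}=\cos\theta$, so that $F_\theta=P_sg$. Define
$$z(s)=\int|P_s\nabla g|\,d\gamma,\qquad u(s)=e^{-s}z(s)=\int|\nabla P_sg|\,d\gamma.$$
By (A.2), $y(\theta)=z(s)\sin\theta$. Hence $\int_0^{\pi/2}y\,d\theta=\int_0^\infty u\,ds$. The function $z$ is nonincreasing, so $\int_s^\infty u\le u(s)$.

Let $J(s)=\int I(P_sg)\,d\gamma$. Integration by parts and $II''=-1$ give
$$J'(s)=\int\frac{|\nabla P_sg|^2}{I(P_sg)}\,d\gamma.$$
By Cauchy–Schwarz, $u^2\le JJ'$. Since $J(\infty)=I(p)$,
$$\Big(\int_0^\infty u\Big)^2=2\int_0^\infty u(s)\int_s^\infty u(t)\,dt\,ds\le2\int_0^\infty u^2\le I(p)^2.$$
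This proves the first bound.

For the second, note that $y(\theta)/\sin\theta$ is nonincreasing. Therefore $y(\theta)\ge y(j\eta)\,\theta/(j\eta)$ for $\theta\le j\eta$, and
$$\int_{(j-1)\eta}^{j\eta}y\,d\theta\ge\eta\,y(j\eta)\Big(1-\frac1{2j}\Big).$$
Lemma 1 and the concavity of $I$ give $y\le I(p)$. Summing over $j$ yields
$$\eta\sum_{j=1}^ny(j\eta)\le I(p)\Big(1+\frac\eta2\sum_{j=1}^n\frac1j\Big)\le I(p)\Big(1+\frac{1+\log n}n\Big).\qquad∎$$

### Proof of Lemma 3

Let $b$ be the total mass of $\kappa$, so that $|\mathcal D|\le b$. For regular $g$, (A.2) and Fubini's theorem give
$$\operatorname{div}V-x\cdot V=\int_0^{\pi/2}\kappa([\theta,\pi/2])\,\partial_\theta F_\theta\,d\theta=\mathcal D.$$
Identity (3) is then the change-of-variables formula for a smooth flow in $\mathbb R^m$. It implies that the law of $\mu_t$ is at most $e^{bt}\gamma$.

For general $g$, take regular $g^l\to g$ in $L^2(\gamma)$. Denote the associated objects by $V^l$, $\mathcal D^l$ and $\mu_t^l$, with the same initial trajectory. Put $E_l(t)=\mathbb E\|\mu_t^l-\mu_t\|_\Sigma$. Write
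$$V^l(\mu_s^l)-V(\mu_s)=(V^l-V)(\mu_s^l)+\big(V(\mu_s^l)-V(\mu_s)\big).$$
The density bound for $\mu_s^l$ and the concavity of $\omega$ give
$$E_l(t)\le te^{bt}\|g^l-g\|_{L^2(\gamma)}+\int_0^t\omega(E_l(s))\,ds.$$
Since $\int_{0+}dr/\omega(r)=\infty$, Osgood's lemma gives $E_l(t)\to0$. The law of $\mu_t$ is therefore also at most $e^{bt}\gamma$.

Any bounded Borel $\phi$ can be approximated in $L^1(\gamma)$ by bounded continuous functions. The common density bound then shows that $\phi(\mu_t^l)\to\phi(\mu_t)$ in $L^1$. Since $\mathcal D^l\to\mathcal D$ in $L^2(\gamma)$, it also shows that $\mathcal D^l(\mu_s^l)\to\mathcal D(\mu_s)$ in $L^1$ for each $s$. All these quantities are uniformly bounded, so (3) passes to the limit. ∎

### Proof of Theorem 1

**(a)** Let $\bar F=\int F_\theta\,d\kappa$. By the Cameron–Martin theorem, $\{\bar F=0\}$ is invariant under shifts by $\mathcal H_\Sigma$. Since $\int\bar F\,d\gamma=bp>0$, the zero–one law shows that this set is null. The law of each $\mu_s$ is absolutely continuous with respect to $\gamma$. Hence, almost surely, $\bar F(\mu_s)>0$ for almost every $s$.

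Let $B$ be the Borel set of starts for which $g(\mu_s)=0$ for almost every $s\ge0$. It is forward invariant. For almost every start in $B$,
$$\int_0^1\mathcal D(\mu_s)\,ds=\int_0^1\bar F(\mu_s)\,ds>0.$$
Applying (3) to $\phi=\mathbf 1_B$ gives
$$\gamma(B)\ge\mathbb E\Big[\mathbf 1_B(\mu_0)\exp\int_0^1\bar F(\mu_s)\,ds\Big].$$
The right side exceeds $\gamma(B)$ unless $\gamma(B)=0$.

**(b)** If $\int\zeta'\,dq\ge0$ for every nonnegative $\zeta\in C_c^\infty(0,\pi/2)$, then the distributional derivative of $q$ is nonpositive, so $q$ has a nonincreasing density. For any other law we can therefore choose such a $\zeta$, with values in $[0,1]$, for which $\int\zeta'\,dq<0$.

Define $G\in C_c^\infty(0,1)$ by $G(\sin\theta)=\zeta(\theta)$, and extend it by zero. On the first $m$ whitened coordinates, let $g(x)=G(|x|/\sqrt m)$. With $R_m=|Z|/\sqrt m$,
$$\partial_\theta F_\theta(0)=\cos\theta\;\mathbb E\big[R_mG'(R_m\sin\theta)\big]\longrightarrow\zeta'(\theta)\qquad(m\to\infty),$$
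and these quantities are uniformly bounded. By (A.2), $\operatorname{div}V(0)=\int\partial_\theta F_\theta(0)\,dq<0$ for some finite $m$. Fix this $m$.

The support of $g$ lies in a compact annulus that excludes the origin. For any bounded function supported in this annulus, the field $V(x)$ is its integral against a kernel that is smooth for $x$ near zero. The derivatives of the kernel are bounded because Gaussian decay dominates all powers of $1/\sin\theta$. Since $g=\int_0^1\mathbf 1_{\{g>a\}}\,da$, some level set $S=\{g>a\}$ also has $\operatorname{div}V(0)<0$. This set is open and nonempty.

For the weight $\mathbf 1_S$, rotational symmetry gives $V(x)=-\lambda x+o(|x|)$ with $\lambda>0$. A small ball around zero in $\mathbb R^m$ is therefore forward invariant and disjoint from $S$. Its preimage in $\mathcal H$ has positive measure.

**(c)** For the uniform law, $\kappa=\frac2\pi\delta_{\pi/2}$, so $\mathcal D=\frac2\pi(p-g)$. On $\{T_c>t\}$, we have $g(\mu_s)\le c$ for almost every $s\le t$. Thus (3) gives, for bounded $\phi\ge0$,
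$$\mathbb E[\phi(\mu_t);\,T_c>t]\le e^{-2(p-c)t/\pi}\int\phi\,d\gamma.$$
Taking $\phi=1$ proves the tail bound. For the length bound, take $\phi=\|V\|_\Sigma$, whose integral is at most $\frac2\pi I(p)$ by Lemma 2, and integrate over $t$. ∎

### Proof of Lemma 4

The rotated pair
$$\tilde\mu=\mu\cos\eta+\varepsilon\sin\eta,\qquad\tilde\varepsilon=-\mu\sin\eta+\varepsilon\cos\eta$$
has law $\gamma\otimes\gamma$, and
$$\mu\cos(j\eta)+\varepsilon\sin(j\eta)=\tilde\mu\cos((j-1)\eta)+\tilde\varepsilon\sin((j-1)\eta).$$
An acceptance with index $j$ sets $\mu'=\tilde\mu$. It therefore contributes the density $F_{(j-1)\eta}/n$ to the law of $\mu'$, relative to $\gamma$. For $j=1$ this is $g/n$, which proves the first identity.

Rejections contribute the density $1-\frac1n\sum_{j=1}^nF_{j\eta}$. Adding the acceptances with $j\ge2$ gives
$$1-\frac1n\sum_{j=1}^nF_{j\eta}+\frac1n\sum_{j=1}^{n-1}F_{j\eta}=1-\frac{F_{\pi/2}}n=1-\frac pn.\qquad∎$$

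### Proof of Theorem 2

By induction and Lemma 4, $\mu_{k-1}$ has law $\gamma$ given $\tau\ge k$. The same lemma then gives the stopping probability in (a) and the output law in (b).

Let $\chi_k$ indicate that $\tau\ge k$ and step $k$ is accepted. Given $\tau\ge k$, the rollout has law $\gamma$, so it is accepted with probability $p_k$. Therefore
$$\sum_k\mathbb E\chi_k=\sum_kp_k\,\mathbb P(\tau\ge k)=n\sum_k\mathbb P(\tau=k)=n. \tag{A.3}$$
This completes (a).

For (c), let $v_\theta^{(k)}$ and $y_k$ correspond to $g_k$. The conditional mean of $\chi_k\varepsilon_k$ given the past is
$$W_k=\mathbf 1_{\{\tau\ge k\}}\frac1n\sum_{j=1}^nv^{(k)}_{j\eta}(\mu_{k-1}).$$
Summing the increments gives $\mu_\tau-\mu_0=h+r$, where
$$h=\sin\eta\sum_kW_k,\qquad r=\sin\eta\sum_k(\chi_k\varepsilon_k-W_k)-(1-\cos\eta)\sum_k\chi_k\mu_{k-1}.$$
Since $\mathbb P(\tau\ge k)/n=\mathbb P(\tau=k)/p_k$,
$$\mathbb E\|h\|_\Sigma\le\sum_k\mathbb P(\tau=k)\,\frac{\eta}{p_k}\sum_{j=1}^ny_k(j\eta).$$
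Lemma 2 and $I(p_k)/p_k\le I(p)/p$ give the bound on $h$.

To bound $r$, note from (1) that
$$\mathbb E\,e^{|\varepsilon|_A^2/4}=\prod_i(1-a_i/2)^{-1/2}\le e^{d_{\rm eff}/2}.$$
By Jensen's inequality, a vector with law $\gamma$, conditioned on any event of probability at least $p$, has mean squared $A$-seminorm at most
$$M^2:=2d_{\rm eff}+4\log(1/p).$$
Given $\tau\ge k$, apply this to each of $\varepsilon_k$ and $\mu_{k-1}$, with the event $\{\chi_k=1\}$. By (A.3),
$$\sum_k\mathbb E\big[\chi_k|\varepsilon_k|_A^2\big]\le nM^2,\qquad\sum_k\mathbb E\big[\chi_k|\mu_{k-1}|_A\big]\le nM.$$
The vectors $A(\chi_k\varepsilon_k-W_k)$ are martingale differences, so they are orthogonal in $L^2$. Hence
$$\mathbb E|r|_A\le\eta\sqrt n\,M+\frac{\eta^2}2nM=\Big(\frac\pi{2\sqrt n}+\frac{\pi^2}{8n}\Big)M\le\frac{3M}{\sqrt n}.\qquad∎$$

### Proof of Theorem 3

**(a)** For $S=\{x_1\ge\Phi^{-1}(1-p)\}$, every feasible output satisfies
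$$\mathbb E|\xi-\mu_0|_A\ge\mathbb E[x_1(\xi)-x_1(\mu_0)]\ge\Phi^{-1}(1-p).$$

**(b)** We have $|h|_A\le\|h\|_\Sigma$, $(1+\log n)/n\le2/\sqrt n$ and $\sqrt{2\log(1/p)}\le R-\delta R/2$. Theorem 2 with $g=\mathbf 1_S$ therefore gives
$$\mathbb E|\mu_\tau-\mu_0|_A\le R-\frac{\delta R}2+7\sqrt{\frac{d_{\rm eff}+R^2}{n}}.$$
This is at most $R$ for $n=\lceil196\,\delta^{-2}(1+d_{\rm eff}/R^2)\rceil$. The expected number of checks is at most $n/p$.

**(c)** Consider a repair algorithm whose expected number of checks is always at most $Q<\infty$. We run it on a randomly thinned half-space with a hidden normal direction.

*The instance.* Choose $m$ with $d_m:=\sum_{i\le m}a_i\ge d_{\rm eff}/2$. Draw $u$ uniformly from $\{\pm1\}^m$ and set
$$\ell_u=d_m^{-1/2}\sum_{i\le m}u_i\sqrt{a_i}\,x_i.$$
This is a linear form of norm one in the coordinates $(x_1,\dots,x_m)$, so it is standard normal under $\gamma$.

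Partition $\mathbb R^m$ into equal cubes of diameter at most $0.01$. Mark each cube independently with probability $\beta=100p$. Let $S$ consist of the trajectories whose coordinates lie in a marked cube with $\ell_u\ge2$ at its center.

For each $u$, we have $\mathbb E\gamma(S)\ge\beta(1-\Phi(2.01))\ge2p$. The variance of $\gamma(S)$ is at most the largest measure of a cube. For sufficiently small cubes, Chebyshev's inequality gives $\gamma(S)\ge p$ with probability at least $0.99$.

*A successful run.* Abort the algorithm if it requests more than $4Q$ checks, and otherwise add one check at its output $\xi$. By two applications of Markov's inequality, with probability at least $0.99/2$ it returns $\xi\in S$ with $|\xi-\mu_0|_A\le4R$. Every $\xi\in S$ has $\ell_u(\xi)\ge1.99$, while $\mathbb P(\ell_u(\mu_0)>0.99)<0.17$.

Let $K$ be the number of distinct marked cubes visited. Given the past, a newly visited cube is marked with probability $\beta$, so $\mathbb EK\le\beta(4Q+1)$. Put $L=10\beta(4Q+1)$. Then $\mathbb P(K>L)\le0.1$. Thus, with probability more than $1/5$,
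$$1\le K\le L,\qquad|\xi-\mu_0|_A\le4R,\qquad\ell_u(\xi-\mu_0)\ge1. \tag{A.4}$$
In particular, $L\ge1$.

*Counting outputs.* Condition on $\mu_0$, all the marks and the internal randomness of the algorithm. These are independent of $u$. A check in an unmarked cube has a fixed answer, and a repeated visit to a cube repeats the earlier answer. The run therefore branches only at first visits to marked cubes. All outputs of runs with $K\le L$ belong to a list of at most $2^L$ trajectories, and this list does not depend on $u$.

For a listed trajectory with $|\xi-\mu_0|_A\le4R$, Hoeffding's inequality and (1) give
$$\mathbb P_u\big(\ell_u(\xi-\mu_0)\ge1\big)\le e^{-d_m/(32R^2)}\le e^{-d_{\rm eff}/(64R^2)}.$$
By (A.4) and a union bound, $2^Le^{-d_{\rm eff}/(64R^2)}\ge1/5$. Since $L\ge1$, this implies $10^L\ge e^{d_{\rm eff}/(64R^2)}$. Hence
$$L\ge\max\Big\{1,\frac{d_{\rm eff}}{150R^2}\Big\}.$$
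Finally, $L=4000pQ+1000p$ and $1000p\le L/10$. Thus $Q\ge0.9L/(4000p)$, which proves (c). ∎

### Proof of Proposition 1

Let $\bar x(x)$ be the mean of $\mathcal N(x,\sigma^2\mathrm{Id})$ conditioned on the two discs, and let $F(x)>0$ be the probability of the discs. The projected flow is $\dot x=\sigma^{-2}F(x)(\bar x(x)-x)$. After a time change, it becomes $\dot x=\bar x(x)-x$.

By symmetry, $\bar x(0)=0$. The Jacobian of $\bar x$ is the conditional covariance divided by $\sigma^2$. Both discs lie within distance $3\sigma/4$ of the origin, so this Jacobian has norm at most $9/16$. Therefore
$$|x(t)|\le e^{-7t/16}|x(0)|.$$
The function $F$ is bounded below along this bounded orbit, so the original flow also converges to zero.

The second coordinate of $\bar x$ has absolute value at most $\rho$. Hence $|x_2(t)|\ge e^{-t}|x_2(0)|-\rho$. Entering a disc requires both $|x(t)|\ge\sigma/4$ and $|x_2(t)|\le\rho$. Together these force
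$$|x_2(0)|\le2\rho\,\big(4|x(0)|/\sigma\big)^{16/7}.$$
For a standard normal $x(0)$, the probability of this event tends to zero as $\rho\to0$. ∎
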